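\documentclass[10pt]{article}
\usepackage{indentfirst,amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\qed}{\hfill $\bullet$}
\newenvironment{prf}[1][Proof.]{\trivlist \item[\hskip \labelsep{\bf #1}]}{\qed \endtrivlist}
\newenvironment{ex}[1]{\trivlist \item[\hskip \labelsep{\bf Example #1}]}{\qed \endtrivlist}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\tri}{\triangledown}
\newcommand{\rmdef}{\stackrel{\rm def}{=}}

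\title{The generator group of a strongly controllable complete group system
can be read off from its past and future subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}

A group system is a subgroup $A$ of a direct product of groups $A^t$, $t\in\Z$.
Mackenthun showed that a complete $\ell$-controllable group system over finite
groups is the output of an invertible linear system whose input is its generator
group. He also showed that the generator group is assembled from overlapping
elementary groups, defined on triangles of generators. We give a short,
self-contained proof of this theorem. The triangle of a time interval $[m,n]$
consists of the generators whose intervals contain $[m,n]$. We show that it is a
set of coordinates for the quotient of $A$ by the sequences that end before $n$
and the sequences that begin after $m$. Two short lemmas about these subgroups
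and one induction on length give both the unique factorization into generators
and all the elementary groups. The proof uses no trellis, no refinement of normal
chains, and no earlier factorization theorem. It applies to complete
$\ell$-controllable systems over arbitrary groups, with the generators multiplied
in any fixed order. We also prove the converse, that any elementary system comes
from such a group system, up to isomorphisms of its groups that commute with the
projections between them.

\section{INTRODUCTION}

Let $A$ be a group of sequences $\ba=\ldots,a^t,a^{t+1},\ldots$ under componentwise
multiplication, where the letter $a^t$ lies in a group $A^t$. Suppose that $A$ is
complete and $\ell$-controllable; Section 2 recalls the definitions. Call a time
interval $J=[m,n]$ {\it short} if $0\le n-m\le\ell$. To each short interval belongs
a set $R^J$ of {\it generators}, sequences of $A$ that are trivial outside $J$.
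A choice of these sets is a {\it basis}. A {\it tensor} $\bu$ selects one
generator $\bu^J$ from each $R^J$. Given a total order on the short intervals, put
\begin{equation}
\label{enc}
\calu\rmdef\prod_{J\ \rm short}R^J,\qquad\qquad f(\bu)\rmdef\prod_{J\ \rm short}\bu^J .
\end{equation}
The first product is Cartesian, and the second is a product of sequences taken in
the given order. The {\it triangle} of $\bu$ at $J$ is
$$
\tri^J(\bu)\rmdef(\bu^I:\ I\supseteq J,\ I\text{ short}),
$$
and $\tri^J(\calu)$ is the set of all such triangles. We give a new proof of the
following theorem. For finite alphabets and the time domain order (Section 2), it
is the main result of Mackenthun \cite{KM17}.

\begin{thm}
\label{main}
Let $A$ be a complete $\ell$-controllable group system. Fix any basis of $A$ and
any total order on the short intervals.
\begin{enumerate}
\item[(i)] The map $f:\calu\to A$ is a bijection. Hence $\calu$ has a unique group
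operation $\circ$ for which $f$ is an isomorphism.
\item[(ii)] For each short $J$, the rule
$\tri^J(\bu)\circledcirc\tri^J(\bv)=\tri^J(\bu\circ\bv)$ is a well defined group
operation on $\tri^J(\calu)$. For short $I\supseteq J$, the projection
$\tri^J(\calu)\to\tri^I(\calu)$ is a homomorphism.
\item[(iii)] For each $t$ there is a homomorphism $\mu^t:\tri^{[t,t]}(\calu)\to A^t$
such that the letter of $f(\bu)$ at time $t$ is $\mu^t(\tri^{[t,t]}(\bu))$.
\item[(iv)] The groups $\tri^J(\calu)$ determine the operation $\circ$. Together
with the maps $\mu^t$, they determine $A$.
\end{enumerate}
\end{thm}

In the language of \cite{KM17}, $(\calu,\circ)$ is the {\it generator group} of $A$,
the groups $\tri^J(\calu)$ are its {\it elementary groups}, and together they form
its {\it elementary system}. Parts (i) and (iii) say that $A$ is the output of a
{\it linear system} with input group $(\calu,\circ)$ and trivial kernel.

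Our approach is to name the elementary groups before any generators are chosen.
For $J=[m,n]$, let $N^J$ be the product of two subgroups of $A$: the sequences that
are trivial from time $n$ on, and the sequences that are trivial up to time $m$.
A generator whose interval does not contain $J$ lies in one of the two. So only the
triangle at $J$ survives modulo $N^J$. We show that the triangle is exactly a set of
coordinates for $A/N^J$, so that both horizontal arrows in (\ref{square}) are
bijections.
\begin{equation}
\label{square}
\begin{array}{ccc}
\calu          & \stackrel{f}{\longrightarrow} & A          \\
\downarrow     &                               & \downarrow \\
\tri^J(\calu)  & \longrightarrow               & A/N^J
\end{array}
\end{equation}
The groups in Theorem \ref{main} are then quotients of $A$, and the projections are
the natural maps between quotients. No group axioms remain to be checked.

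The subject goes back to Kitchens \cite{KIT} on group shifts and to Willems
\cite{JW} on behaviors. Granules and generators are due to Forney and Trott
\cite{FT}, whose Generator Theorem is the bijection in (i) when the intervals are
ordered by length and then by time. Loeliger and Mittelholzer \cite{LM} develop a
parallel theory from the trellis. The time domain order, the generator group, and
the elementary system are due to Mackenthun \cite{KM12,KM17}. The proof in
\cite{KM17} passes to the canonical trellis and forms the Schreier refinement of two
infinite normal chains. It identifies the factors by the Zassenhaus lemma, and
repeats this analysis in the branch group at each time. It then builds an
intermediate decomposition group, and moves triangles of representatives along the
time axis to reach the elementary groups. The later treatment \cite{KM22} works
directly in $A$, but keeps the refinement, the Zassenhaus lemma, and the
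decomposition group. Here these steps are replaced by Lemmas \ref{gran} and
\ref{local} and Theorem \ref{coord}.

Several ingredients have precedents. For intervals of one or two points, $A/N^J$ is
the familiar branch group or state group \cite{FT}. Forney describes these two
quotients by the generators active at a given time, for linear systems over a field
in \cite{FY09}, and for finite abelian trellises, by counting, in \cite{FY15}. The
latter paper builds on Conti and Boston \cite{CB}. Those descriptions are drawn from
a factorization obtained beforehand. We use the quotients for intervals of every
length, and this lets an induction produce the factorization itself.
Lemma \ref{gran} is a computation with the modular law, of the kind behind
Birkhoff's theorem that two chains in a modular lattice generate a distributive
lattice \cite{GB}. Working from long intervals to short ones is also how
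\cite{KM17} constructs elementary systems. The freedom in the order of the factors
is analogous to that for root subgroups of a unipotent group \cite{RS}. None of these
results is assumed below.

Section 2 gives the definitions. Section 3 proves the two lemmas on $N^J$.
Section 4 proves Theorem \ref{main}, and then checks that its objects are those of
\cite{KM17}. Section 5 proves the converse, and Section 6 specializes to block codes
and group shifts.

\section{GROUP SYSTEMS}

A {\it group system} is a subgroup $A$ of $\prod_{t\in\Z}A^t$. The {\it alphabets}
$A^t$ are arbitrary groups. As in \cite{KM17}, times and time intervals are written
as superscripts. The identity sequence is $\bone$, and a sequence is {\it trivial}
at $t$ if its letter there is the identity.

The system is {\it complete} if it contains every sequence that agrees, on each
finite interval, with some member of $A$. It is {\it $\ell$-controllable}, where
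$\ell\ge0$, if for all $\ba,\ba'\in A$ and $t\in\Z$ some member of $A$ agrees with
$\ba$ on $(-\infty,t)$ and with $\ba'$ on $[t+\ell,\infty)$. It is {\it strongly
controllable} if this holds for some $\ell$. We do not need $\ell$ to be least.
Through Section 4, $A$ is complete and $\ell$-controllable.

The {\it future} and {\it past} subgroups
$$
X^t\rmdef\{\ba\in A:\ \ba\text{ is trivial before }t\},\qquad
Y^t\rmdef\{\ba\in A:\ \ba\text{ is trivial after }t\}
$$
are kernels of projections, so they are normal in $A$. Let $J=[m,n]$, where
$m\le n$ are integers. We say $J$ lies in {\it row} $n-m$. The sequences trivial
outside $J$ form the normal subgroup $A^J=X^m\cap Y^n$. The {\it granule} \cite{FT}
of $J$ is
$$
\Gamma^J\rmdef\frac{A^{[m,n]}}{A^{[m,n)}A^{(m,n]}},
$$
where $A^\emptyset=\{\bone\}$. A {\it basis} is a choice, for each short $J$, of a
transversal $R^J\subseteq A^J$ of $\Gamma^J$ with $\bone\in R^J$.

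Fix a basis and a total order on the short intervals. Only finitely many short
intervals meet any given finite interval. Thus the product $f(\bu)$ in (\ref{enc}) is
defined letter by letter, and on each finite interval it agrees with a finite product
of generators. By completeness, $f(\bu)\in A$. The same holds for the ordered product
of any subset of the factors.

\section{THE NORMAL SUBGROUPS $N^J$}

For any interval $J=[m,n]$, short or not, define the normal subgroup
$$
N^J\rmdef Y^{n-1}X^{m+1}.
$$
We use three properties.
\begin{enumerate}
\item[(a)] If $J\subseteq I$, then $N^J\subseteq N^I$.
\item[(b)] Every sequence in $N^{[t,t]}$ is trivial at $t$.
\item[(c)] If $J$ is not short, then $N^J=A$.
\end{enumerate}
The first two are immediate. For (c), let $\ba\in A$. By controllability, some
$\by\in A$ agrees with $\ba$ up to time $m$ and is trivial from time $m+1+\ell$ on.
Since $n\ge m+1+\ell$, we have $\ba=\by(\by^{-1}\ba)\in Y^{n-1}X^{m+1}$.

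Let $J^-=[m-1,n]$ and $J^+=[m,n+1]$ be the two intervals in the next row that
contain $J$.

\begin{lem}
\label{gran}
For short $J$, the set $R^J$ is a transversal of $N^J$ in $N^{J^-}\cap N^{J^+}$.
\end{lem}

\begin{prf}
The group $M=N^{J^-}\cap N^{J^+}=Y^{n-1}X^m\cap Y^nX^{m+1}$ contains both $A^J$ and
$N^J$. It is enough to show that the natural map $A^J\to M/N^J$ is onto and has
kernel $A^{[m,n)}A^{(m,n]}$.

Let $\bz\in M$, and write $\bz=\by\bx=\by'\bx'$ with $\by\in Y^{n-1}$, $\bx\in X^m$,
$\by'\in Y^n$, $\bx'\in X^{m+1}$. Then $\bg=\by^{-1}\by'=\bx(\bx')^{-1}$ lies in
$Y^n\cap X^m=A^J$, and $\bz=\by\bg\bx'\equiv\bg\pmod{N^J}$. So the map is onto.

The kernel $A^J\cap N^J$ contains $A^{[m,n)}$ and $A^{(m,n]}$. Conversely, let
$\bg=\by\bx\in A^J$ with $\by\in Y^{n-1}$ and $\bx\in X^{m+1}$. Then
$\by=\bg\bx^{-1}\in X^m$ and $\bx=\by^{-1}\bg\in Y^n$. So $\by\in A^{[m,n)}$ and
$\bx\in A^{(m,n]}$.
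\end{prf}

\begin{lem}
\label{local}
For short $J$, the coset $f(\bu)N^J$ depends only on the triangle $\tri^J(\bu)$.
\end{lem}

\begin{prf}
Delete from $f(\bu)$ all factors whose intervals begin after $m$. No letter up to
time $m$ changes, so the product changes by an element of $X^{m+1}$. Next delete all
remaining factors whose intervals end before $n$. No letter from time $n$ on changes,
so the product changes by an element of $Y^{n-1}$. What is left is the ordered
product of the entries of $\tri^J(\bu)$.
\end{prf}

\section{THE GENERATOR GROUP $(\calu,\circ)$}

\subsection{The generator group}

We now show that both horizontal arrows in (\ref{square}) are bijections.

\begin{thm}
\label{coord}
The map $f:\calu\to A$ is a bijection. For each short $J$ and all $\bu,\bv\in\calu$,
\begin{equation}
\label{key}
f(\bu)\equiv f(\bv)\pmod{N^J}\quad\Longleftrightarrow\quad\tri^J(\bu)=\tri^J(\bv).
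\end{equation}
\end{thm}

\begin{prf}
Lemma \ref{local} gives (\ref{key}) from right to left. Suppose the congruence holds
but the triangles differ. Take a longest short $I\supseteq J$ with $\bu^I\ne\bv^I$.
Write $f(\bu)=\bp\,\bu^I\bq$, where $\bp$ and $\bq$ are the products of the factors
before and after $\bu^I$. If we replace $\bu^I$ by $\bv^I$ in $\bu$, we get a tensor
with the same triangle at $I$ as $\bv$. By Lemma \ref{local} and (a),
$$
\bp\,\bv^I\bq\equiv f(\bv)\equiv f(\bu)=\bp\,\bu^I\bq\pmod{N^I}.
$$
Then $\bv^I\equiv\bu^I\pmod{N^I}$, contrary to Lemma \ref{gran}. This proves
(\ref{key}), and it follows that $f$ is one to one.

To show that $f$ is onto, fix $\ba\in A$. Say that a tensor $\bu$ {\it fits row} $k$
if $f(\bu)\equiv\ba\pmod{N^J}$ for every $J$ in row $k$. By (c), any tensor fits row
$\ell+1$. Suppose $\bu$ fits row $k+1$, where $0\le k\le\ell$. For $J$ in row $k$,
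write $f(\bu)=\bp\,\bu^J\bq$ as before. Modulo each of $N^{J^-}$ and $N^{J^+}$ we have
$\bp^{-1}\ba\,\bq^{-1}\equiv\bu^J\equiv\bone$. So Lemma \ref{gran}, applied to
$\bp^{-1}\ba\,\bq^{-1}$, gives $\br^J\in R^J$ with
$$
\bp\,\br^J\bq\equiv\ba\pmod{N^J}.
$$
Replace $\bu^J$ by $\br^J$ for all $J$ in row $k$ at once. The triangle at $J$ has no
other entry in row $k$, so by Lemma \ref{local} the new tensor fits row $k$. After
$\ell+1$ such steps we have a tensor $\bu$ that fits row $0$. By (b), $f(\bu)$ and
$\ba$ then have the same letter at every time.
\end{prf}

\subsection{The elementary groups}

\begin{prf}[Proof of Theorem \ref{main}.]
Part (i) is in Theorem \ref{coord}, with $\bu\circ\bv=f^{-1}(f(\bu)f(\bv))$.

By the same theorem, $\tri^J(\bu)\mapsto f(\bu)N^J$ is a well defined bijection from
$\tri^J(\calu)$ to $A/N^J$. It carries $\tri^J(\bu\circ\bv)$ to $f(\bu)f(\bv)N^J$.
So $\circledcirc$ is the multiplication of $A/N^J$, and
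\begin{equation}
\label{elem}
\tri^J(\calu)\simeq A/N^J.
\end{equation}
For $I\supseteq J$, the projection of triangles becomes the natural homomorphism
$A/N^J\to A/N^I$. This proves (ii).

By (b), the homomorphism $\ba\mapsto a^t$ factors through $A/N^{[t,t]}$. With
(\ref{elem}) this gives $\mu^t$ and proves (iii). Finally, the entry of $\bu\circ\bv$
at $J$ is an entry of $\tri^J(\bu)\circledcirc\tri^J(\bv)$, and $A$ is the image of
the map described in (iii). This proves (iv).
\end{prf}

Unions of triangles, studied in Subsection 6.3 of \cite{KM17}, need no separate
argument.

\begin{cor}
Let $\mathcal{F}$ be any nonempty family of short intervals. The operation $\circ$
induces a group operation on the set of families $(\tri^J(\bu))_{J\in\mathcal{F}}$,
$\bu\in\calu$, and this group is isomorphic to $A/\bigcap_{J\in\mathcal{F}}N^J$.
\end{cor}

\begin{prf}
By (\ref{key}), two tensors give the same family exactly when their images under $f$
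are congruent modulo $\bigcap_{J\in\mathcal{F}}N^J$.
\end{prf}

\subsection{The branch group and the generator labels}

The construction in \cite{KM17} is phrased in terms of the canonical realization $B$
of $A$. We check that it gives the same objects.

The state group at time $t$ is $A/Y^{t-1}X^t=A/N^{[t-1,t]}$. The {\it branch} of
$\ba$ at time $t$ is the triple $(\ba N^{[t-1,t]},\,a^t,\,\ba N^{[t,t+1]})$, and
these triples form the branch group $B^t$. If $\ba\in N^{[t,t]}$, the branch is
trivial by (a) and (b). If the branch is trivial, then $\ba=\by\bx$ with
$\by\in Y^{t-1}$ and $\bx\in X^t$, and triviality of $a^t$ forces $\bx\in X^{t+1}$.
Therefore
$$
B^t\simeq A/N^{[t,t]}\simeq\tri^{[t,t]}(\calu).
$$

Sending $\ba$ to its sequence of branches is the isomorphism $A\simeq B$. If
$\ba\in A^J$ and $t\notin J$, then $\ba$ lies in $Y^{t-1}$ or $X^{t+1}$, so its branch
at $t$ is trivial. Conversely, a trivial branch has a trivial letter. Thus $A^J$
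corresponds to $B^J$, and bases of $A$ correspond to bases of $B$. In \cite{KM17} a
generator is labeled by its first branch. This only renames the elements of
$R^{[m,n]}$, because two of them with the same letter at $m$ differ by an element of
$A^{(m,n]}$ and so are equal.

The label set $R_{0,k}^t$ of \cite{KM17} is thus our $R^{[t,t+k]}$. The triangle
$\tri_{0,k}^t$ consists of the positions $(k',t')$ with $k'\le\ell$, $t'\le t$, and
$t'+k'\ge t+k$, so it is our $\tri^{[t,t+k]}$. The {\it time domain order} lists the
intervals by decreasing starting time, and those with the same start by increasing
length. For this order, $(\calu,\circ)$ is the generator group of \cite{KM17}, and $f$
is the homomorphism called $f_u$ there.

\section{THE ELEMENTARY SYSTEM}

We now reverse the construction. Take a nonempty set $V^J$ for each short $J$, let
$\calv=\prod_JV^J$, and define triangles as before. An {\it $(\ell+1)$-depth
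elementary system} \cite{KM17} on $\calv$ is a group operation on each
$\tri^J(\calv)$ such that, for $J$ in rows $0,\ldots,\ell-1$, the projections to
$\tri^{J^-}(\calv)$ and $\tri^{J^+}(\calv)$ are homomorphisms. By composition, every
projection $\tri^J(\calv)\to\tri^I(\calv)$ with $I\supseteq J$ is then a homomorphism.

\begin{thm}
\label{conv}
Let an $(\ell+1)$-depth elementary system on $\calv$ be given.
\begin{enumerate}
\item[(i)] There is a unique group operation on $\calv$ for which every map
$\bv\mapsto\tri^J(\bv)$ is a homomorphism.
\item[(ii)] The map $\theta(\bv)=(\tri^{[t,t]}(\bv))_{t\in\Z}$ is an isomorphism from
$\calv$ onto a complete $\ell$-controllable group system $C$.
\item[(iii)] For any basis of $C$ and any order, there is an isomorphism from the
generator group $\calu$ of $C$ to $\calv$ that induces isomorphisms
$\tri^J(\calu)\simeq\tri^J(\calv)$ for all short $J$. These commute with the
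projections.
\end{enumerate}
\end{thm}

\begin{prf}
(i) The map $\bv\mapsto(\tri^J(\bv))_J$ identifies $\calv$ with the families of
triangles that are consistent under all projections. Since the projections are
homomorphisms, these families form a subgroup of $\prod_J\tri^J(\calv)$. The
operation is unique because a tensor is determined by its triangles.

(ii) The homomorphism $\theta$ is one to one, since $\bv^J$ appears in
$\tri^{[t,t]}(\bv)$ for $t\in J$. A sequence of triangles lies in the image $C$
exactly when any two of its terms agree on their common positions, so $C$ is complete.
Given $\bv,\bv'$ and $t$, let $\bw$ agree with $\bv$ on the intervals that begin
before $t$, and with $\bv'$ on the others. Then $\theta(\bw)$ agrees with
$\theta(\bv)$ before $t$. A short interval that meets $[t+\ell,\infty)$ cannot begin
before $t$, so $\theta(\bw)$ agrees with $\theta(\bv')$ from $t+\ell$ on. Thus $C$ is
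$\ell$-controllable.

(iii) Form the subgroups $X^t$, $Y^t$, $N^J$ in $C$, and let $J=[m,n]$ be short. We
claim that the homomorphism $\theta(\bv)\mapsto\tri^J(\bv)$ has kernel $N^J$. It
factors through the letter at time $m$, and also through the letter at time $n$. So
its kernel contains $X^{m+1}$ and $Y^{n-1}$. Conversely, suppose $\tri^J(\bv)$ is the
identity. Let $\bw$ agree with $\bv$ on the intervals that begin at or before $m$, and
with the identity of $\calv$ on the others. Then $\bw$ agrees with the identity on
every interval that ends at or after $n$, so $\theta(\bw)\in Y^{n-1}$. Also
$\theta(\bw)^{-1}\theta(\bv)\in X^{m+1}$. This proves the claim.

By the claim and (\ref{elem}), $\tri^J(\calu)\simeq C/N^J\simeq\tri^J(\calv)$. All
these isomorphisms are induced by the one map $\bu\mapsto\theta^{-1}(f(\bu))$, so they
commute with the projections.
\end{prf}

If some $V^J$ in row $\ell$ has more than one element, then $N^J\ne C$. By (c), $\ell$
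is then the least integer for which $C$ is $\ell$-controllable.

By (\ref{elem}), the elementary groups of $A$ and their projections are independent of
the basis and the order, up to isomorphism. Such an isomorphism need not act on each
entry separately, as the {\it list isomorphisms} in Subsection 7.3 of \cite{KM17} do.
We make no claim about that finer relation, which can depend on the basis.

\begin{ex}{1}
Let $A=\{(x,\,x\bmod 3):x\in\Z_9\}$ at times $0$ and $1$, with trivial alphabets
elsewhere, and identify $A$ with $\Z_9$. Here $\ell=1$, $R^{[0,0]}=\{0,3,6\}$, and
$R^{[0,1]}$ may be taken to be $\{0,1,2\}$ or $\{0,1,8\}$. All other $R^J$ are trivial.
An isomorphism between the two generator groups that acts entry by entry would
preserve the condition $\bu^{[0,0]}=0$. It would therefore give an automorphism of
$\Z_9$ carrying $\{0,1,2\}$ onto $\{0,1,8\}$. This is impossible, since only the second
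set is closed under negation.
\end{ex}

\section{THE GENERATOR GROUP AND BLOCK CODES}

A block code over groups is a subgroup of $A^0\times\cdots\times A^\ell$. Extend it by
trivial alphabets to all of $\Z$. The resulting system is complete. It is also
$\ell$-controllable, because $(-\infty,t)$ and $[t+\ell,\infty)$ cannot both meet
$[0,\ell]$. So Theorem \ref{main} applies to every such code, and in particular to the
additive group of every linear block code. If $[m,n]\not\subseteq[0,\ell]$, then
$A^{[m,n]}$ equals $A^{[m,n)}$ or $A^{(m,n]}$, and the granule is trivial. The
subintervals of $[0,\ell]$ that remain form the generator pyramid of \cite{KM17}.

\begin{ex}{2}
Write the $(8,4,4)$ extended Hamming code over $\Z_2\times\Z_2$ at times $0,1,2,3$,
with generators
$$
(11,11,00,00),\quad(00,11,11,00),\quad(00,00,11,11),\quad(10,10,10,10).
$$
For $J=[1,2]$, the subgroup $N^J=Y^1X^2$ is spanned by the first and third of these.
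The elementary group $A/N^J$ has order $4$, with coordinates given by the second and
fourth, whose intervals contain $J$. The cosets of $N^J$ are the four quartets of
codewords tabulated in Subsection 8.2 of \cite{KM17}.
\end{ex}

Theorem \ref{main} applies equally to a strongly controllable group shift, since a
group shift is a complete time invariant group system. In this case we may take each
$R^{[t,t+k]}$ to be the translate of $R^{[0,k]}$. The time domain order is invariant
under translation, so the isomorphism $f$ then commutes with the shift.

\end{document}
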